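# An Unknown Operator Costs a Sampled-Data Serial Exoskeleton Asymptotically log R/(2 log log R) Samples of Dead Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive exoskeleton controllers aim to enforce joint constraints for operators whose limb inertia has no known upper bound. They are usually analyzed in continuous time, whereas the hardware samples and holds. This paper determines what the unknown operator costs at a sampling period $h$. We consider a serial chain of $n$ revolute joints with its full rigid body dynamics, started on its reference trajectory. The loads carried by the joints are unknown numbers in $[1,R]$. The inertia matrix is uniformly nondegenerate relative to these loads, and the human torque is arbitrary up to a known multiple of the load. As $R\to\infty$, the least worst-case tracking error of any deterministic controller with unlimited torque is asymptotically the error caused by leaving the motors off for $\ell(R)=\log R/(2\log\log R)$ samples, provided that $h\ell(R)$ is below a fixed constant. The formula for $\ell$ is the same for every $n$. It is attained by a tip-to-base controller that needs $O(n)$ operations per sample, no force sensor, and no knowledge of $R$. Its steady-state error is $O(h^2)$. If the torques must stay within a fixed, sufficiently large multiple of the loads, the optimal error has order $h^2\log^2R$ when $h\log R$ is small. Every linear controller, even a time-varying one of any order, has an error of order at least $h^2R$ for large $R\le1/h$.

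## I. Introduction

### A. Overview

In physical human-robot interaction (pHRI), one exoskeleton must keep many different operators inside a safe range of motion. The inertia of the robot is known. The limb adds an unknown inertia to it, and the muscles add an unknown torque. Hejrati and Mattila [1] address this situation by merging limb and robot link by link, adapting the merged parameters without prior bounds, and imposing the constraints through a barrier function. Their analysis is in continuous time. Their experiments run with a period of 1 ms, and the PD and PID controllers used for comparison become unstable at the wrist.

This raises a question that continuous-time analysis cannot answer. How large a range of operators can any controller protect at a given sampling rate, and how much of that range requires adaptation?

In continuous time, a barrier can raise the gain as quickly as needed. Under sampling, a torque is applied for a whole period before its effect is seen. A small torque reveals nothing, because the muscles can hide it. A torque suited to a heavy operator throws a light one out of the safe region. The controller has to search, and the limb keeps moving during the search. We determine the asymptotic cost of this search, including its constant.

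### B. Related Works

*1) Adaptive and Constrained Control:* Virtual decomposition control (VDC) [2] organizes passivity-based adaptive control [3] link by link, with a cost linear in the number of joints. The natural adaptation law [4] keeps the pseudo-inertia matrices [5] positive definite without parameter bounds. It is combined with a barrier Lyapunov function [6] in [1], and a geometric version appears in [7]. Funnel control [8] enforces error bounds without estimating a model. These results concern continuous feedback.

Lanza et al. [9] prove funnel bounds under a zero-order hold. Their sufficient sampling rate is computed from upper and lower bounds on the input gain and grows polynomially with the ratio of these bounds. Step-size thresholds for discretized funnel dynamics are obtained in [10]. Such conditions apply to particular controllers and do not identify the best possible rate.

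*2) Limits of Adaptive Feedback:* Xie and Guo [11] ask how much uncertainty feedback can handle and answer in terms of stabilizability. Rantzer [12] studies minimax adaptive control of finite sets of linear systems. Ho et al. [13] bound the number of constraint violations and the state deviation of nonlinear systems under large uncertainty. Chen and Hazan [14] show that black-box control of linear systems has a transient cost exponential in the dimension.

The closest exact result is due to Ho [15], who finds the minimax peak of the scalar system $x^+=ax+u+w$ with unknown $a$ and known input gain. In the present problem the input gain is the unknown, and it is a configuration-dependent matrix with $n$ different scales. We know of no earlier matching upper and lower bounds for this setting.

Several of our tools are borrowed. Geometrically growing trials are standard in unbounded search [16], and rapidly growing test inputs are used in [14]. Lemma 6 uses the frozen-time argument for slowly varying systems [17]. The Chebyshev argument in Theorem 5 is familiar from the complexity theory of optimization [18]. The link-wise merging of human and robot comes from [1].

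### C. Aims and Contributions

Our aim is to compute the least worst-case tracking error $E(h,R)$ for loads in $[1,R]$. All results are proved under Assumptions 1–3, which require human torques bounded in proportion to the loads, a nondegenerate inertia matrix, and a start on the reference. Let $\varphi(t)$ be the largest error that the unpowered arm can develop within time $t$. The contributions are the following.

- We prove that, as $R\to\infty$ with $h\ell(R)$ below a fixed constant,
$$E(h,R)=(1+o(1))\,\varphi\big(h\,\ell(R)\big),\qquad \ell(R)=\frac{\log R}{2\log\log R}.\tag{1}$$
The lower bound covers all deterministic sampled-data controllers, with unlimited memory and torque. Thus the load range that can be kept in a fixed narrow tube grows faster than exponentially with the sampling rate.
- We construct a controller that attains (1) without knowing $R$. It passes one certified load level from each joint to its parent, so that all $n$ loads are found in essentially the time needed for one.
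- We show that torques limited to a large constant multiple of the loads allow an error of order $h^2\log^2R$, and no better, for large $R$ and small $h\log R$.
- We show that linear controllers have an error of order at least $h^2R$ for large $R\le1/h$. In this range, nonlinear adaptation improves the dependence on $R$ exponentially.

Section II states the problem. Section III decomposes the dynamics according to the loads, and Section IV gives the controller. Section V proves the lower bounds and (1). Section VI concludes, and the appendix contains the closed-loop analysis.

## II. Mathematical Preliminaries

Throughout, $|\cdot|$ is the maximum norm or its induced matrix norm, and logarithms are natural.

### A. Augmented Human-Robot Model

Consider a fixed-base serial chain with $n$ revolute joints, numbered from the base. As in [1], each limb segment moves with a robot link. Body $b$ has the combined pseudo-inertia
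$$\mathcal L_b=\int \begin{bmatrix}x\\1\end{bmatrix}\begin{bmatrix}x\\1\end{bmatrix}^{T}dm\succ0,$$
and joint $b$ has an additional inertia $\mathcal I_b\ge0$. We call $W=(\mathcal L_b,\mathcal I_b)_{b=1}^n$ an *operator*. The dynamics are
$$M(q)\ddot q+\Gamma(q)[\dot q,\dot q]+g(q)=u+\tau,\qquad q\in\mathbb R^n.\tag{2}$$
Here $\Gamma[v,v]_i=\sum_{j,k}\Gamma_{ijk}v_jv_k$, $u$ is the motor torque, and $\tau$ is the human torque. The left side is linear in $W$.

In fixed units, define the *load* of joint $i$ and the load matrix by
$$m_i=\sum_{b\ge i}(\operatorname{tr}\mathcal L_b+\mathcal I_b),\qquad D=\operatorname{diag}(m_1,\dots,m_n).$$
Then $m_1\ge\dots\ge m_n$.

**Property 1.** Each of $M_{ij}$, $\Gamma_{ijk}$, $g_i$, and each of their derivatives $\partial/\partial q_l$, is bounded on $\mathbb R^n$ by $Cm_s$, where $s$ is any one of the indices that occur in it. The constant depends only on the geometry and on gravity.

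Indeed, the energy of body $b$ involves only joints $1,\dots,b$. This body therefore contributes only when all indices are at most $b$. Its contribution is a trigonometric polynomial whose coefficients are linear in $(\mathcal L_b,\mathcal I_b)$, and the entries of $\mathcal L_b$ are bounded by its trace.

### B. Assumptions and Definitions

Let $q_d$ be the reference trajectory, $e=q-q_d$ the tracking error, and $t_k=kh$ with $0<h\le1$.

**Assumption 1.** The human torque is any measurable function with $|\tau_i(t)|\le\sigma m_i$, where $\sigma>0$.

**Assumption 2.** The operator belongs to a nonempty class $\mathcal W$ that is closed under $W\mapsto\lambda W$ for $\lambda\ge1$. There are $\kappa>0$ and $\delta_0\in(0,1]$ such that every $W\in\mathcal W$ satisfies $m_n\ge1$ and
$$M(q)\succeq D/\kappa\tag{3}$$
on the tube $\mathcal T=\{q:|q-q_d(t)|\le\delta_0\text{ for some }t\}$.

**Assumption 3.** The first three derivatives of $q_d$ are bounded, and $e(0)=\dot e(0)=0$. The measurements $\hat q_k,\hat v_k$ satisfy $|\hat q_k-q(t_k)|\le\nu h^2$ and $|\hat v_k-\dot q(t_k)|\le\nu h$, where $\nu\ge0$.

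The *data* are the geometry, gravity, $\sigma,\kappa,\delta_0,\nu$, and the bounds on the derivatives of $q_d$. The letters $c,C$ denote positive constants that depend only on the data unless stated otherwise. They never depend on $h$, $R$, or the individual operator.

**Remark 1.** The bare robot provides the normalization $m_n\ge1$. Condition (3) restricts the shape of the mass distribution and places no limit on its size. For example, it holds everywhere if $\mathcal L_b\succeq(2m_b/\kappa)I_4$ for all $b$. To see this, let $\omega_b$ be the angular velocity of body $b$, with $\omega_0=0$. Then
$$\dot q^TM\dot q\ge\frac4\kappa\sum_b m_b\|\omega_b\|_2^2\ge\frac1\kappa\sum_bm_b\|\omega_b-\omega_{b-1}\|_2^2=\frac1\kappa\dot q^TD\dot q .$$
The ratios $m_i/m_{i+1}$ may be arbitrarily large.

Some shape condition is needed. Attach a point mass $R$ at distance $R^{-1/2}$ from a horizontal axis, on an unknown side of it. This creates an acceleration of order $\sqrt R$ during the first sample, which no controller can anticipate.

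**Definition 1.** A *controller* is a sequence of maps that compute $u_k$ from $(\hat q_l,\hat v_l)_{l\le k}$, with $u=u_k$ on $[t_k,t_{k+1})$. Its error $\operatorname{Err}(W)$ is the supremum of $|e(t)|$ over all $t\ge0$ and all admissible human torques and measurement errors. The *minimax error* is
$$E(h,R)=\inf_{\text{controllers}}\ \sup_{W\in\mathcal W,\ m_1\le R}\operatorname{Err}(W).$$
The controllers in this infimum may depend on $h$, $R$, $\mathcal W$, and $q_d$.

**Definition 2.** An *unpowered motion* $q^0=q_d+e^0$ is a solution of (2) with $u=0$, an admissible $\tau$, and $e^0(0)=\dot e^0(0)=0$. Put
$$\varphi_W(t)=\sup_\tau\max_{s\le t}|e^0(s)|,\qquad \varphi(t)=\sup_{W\in\mathcal W}\varphi_W(t).$$
Thus $\varphi(t)$ is the worst error accumulated during a dead time $t$.

### C. Lemmas

**Lemma 1.** Let $B=M^{-1}$. On $\mathcal T$, the matrices $D^{-1}M$, $BD$, $DB$, and $\partial(BD)/\partial q_l$ are bounded by $C$, and
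$$b_1D^{-1}\preceq B\preceq b_2D^{-1}\tag{4}$$
for constants $0<b_1\le b_2$. Moreover,
$$\ddot q=B(q)u+w,\qquad |w|\le C(1+|\dot q|^2).\tag{5}$$

**Proof.** Property 1 gives $|M_{ij}|\le C\min(m_i,m_j)$. Hence $D^{-1}M$ is bounded and $M\preceq CD$, which together with (3) gives (4). Also $\det(D^{-1}M)\ge\kappa^{-n}$. By Cramer's rule, the inverse $BD$ is bounded, and so is its transpose $DB$. The remaining claims follow from
$$\partial(BD)=-(BD)(D^{-1}\partial M)(BD),\qquad w=(BD)D^{-1}(\tau-\Gamma[\dot q,\dot q]-g).\qquad\blacksquare$$

**Lemma 2.** There is $T_1>0$ such that the following statements hold for $0\le s\le t\le T_1$.

(a) Every unpowered motion has $|e^0|\le\delta_0/2$ and $|\ddot e^0|\le C$. Two unpowered motions of one operator with $|D^{-1}(\tau-\tau')|\le\varepsilon$ differ by at most $C\varepsilon t^2$.

(b) $ct^2\le\varphi_W(t)\le\varphi(t)\le Ct^2$, and $0\le\varphi(t)-\varphi(s)\le Ct(t-s)$.

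(c) For each $\varepsilon>0$ there is a finite set $\mathcal W_\varepsilon\subset\mathcal W$, independent of $t$, with $\max_{W\in\mathcal W_\varepsilon}\varphi_W(t)\ge\varphi(t)-\varepsilon t^2$.

**Proof.** For $|e|\le\delta_0$ and $|\dot e|\le1$, the term $w$ is bounded and Lipschitz in $(q,\dot q,D^{-1}\tau)$, uniformly in $W$. Gronwall's inequality gives (a).

It follows that $\ddot e^0(t)=a_W(\tau(t))+O(t)$, where $a_W(\tau)$ is $w-\ddot q_d$ evaluated at the initial state. Let $A_W$ be the maximum of $|a_W|$ over the admissible torque values. Then, uniformly in $W$,
$$\varphi_W(t)=\tfrac12A_Wt^2+O(t^3).$$
Comparing $\tau_1=\pm\sigma m_1$ and using (4) gives $A_W\ge\sigma b_1$. Together with $|\dot e^0(t)|\le Ct$, this proves (b) for small $T_1$.

The same two estimates show that the functions $\varphi_W(t)/t^2$, extended by $A_W/2$ at zero, are bounded and equicontinuous on $[0,T_1]$. By the Arzelà–Ascoli theorem, this family contains a finite $\varepsilon$-net, which proves (c). $\blacksquare$

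The next lemma shows that a held torque cannot be large if the arm remains in a narrow tube.

**Lemma 3.** There is $\delta_1>0$ with the following property. If $h^2\le\bar e\le\delta_1$ and $|e|\le\bar e$ on $[t_k,t_{k+1}]$, then
$$|\dot e(t_k)|\le C\bar e/h,\qquad |D^{-1}u_k|\le C\bar e/h^2 .$$

**Proof.** Put $\omega=\max\{|\dot e(t_k)|/\bar e,\ (|D^{-1}u_k|/\bar e)^{1/2}\}$ and suppose that $\omega h\ge\Omega$. For $0\le s\le\Omega$, the function $\xi(s)=e(t_k+s/\omega)/\bar e$ satisfies $|\xi|\le1$. Lemma 1 gives
$$\xi''=b+O\big(\bar e+h+\Omega^{-2}+\bar e|\xi'|^2\big),\qquad b=\frac{B(q(t_k))u_k}{\bar e\,\omega^2},$$
and $c\le|\xi'(0)|+|b|\le C$.

Fix $S$ so large that every polynomial $\xi'(0)s+bs^2/2$ with this normalization has norm at least 4 somewhere on $[0,S]$. Take $\Omega\ge S$ large and $\delta_1$ small, noting that $h\le\sqrt{\delta_1}$. Then $\xi'$ stays bounded on $[0,S]$, and $\xi-\xi(0)$ stays within 1 of that polynomial. This contradicts $|\xi-\xi(0)|\le2$. Hence $\omega h<\Omega$. $\blacksquare$

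## III. Decomposition of the Human-Robot Model by Load

At each sample, an index $j\in\{0,\dots,n\}$ divides the chain into three parts. The joints $i<j$ are unpowered. Joint $j$, if $j\ge1$, is under test. The joints $i>j$ are held. The torques are
$$u_{k,i}=0\ \ (i<j),\qquad u_{k,j}=P_km_j\ge0,\qquad u_{k,i}=\mu_ip_{k,i}\ \ (i>j),\tag{6}$$
where
$$p_{k,i}=\frac\alpha h\Big[\dot q_{d,i}+\dot r_i+\frac{q_{d,i}+r_i-\hat q_{k,i}}h-\hat v_{k,i}\Big]_{t=t_k}.\tag{7}$$
The bracket is a required-velocity error in the sense of VDC, for a reference shifted by an offset $r_i(t)$. The relative pulse size $P_k$ is unknown to the controller, and we set $P_k=0$ if $j=0$. A gain $\mu_i$ is *calibrated* if
$$\frac{m_i}{4b_2}\le\mu_i\le\frac{3m_i}{b_1}.\tag{8}$$

The next three estimates are uniform in the ratios between the loads. A bound on the total kinetic energy would not suffice here, since it says little about light joints.

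### A. Unpowered Joints

**Lemma 4.** Let $q$ solve (2) with any input, and let $q^0$ be the unpowered motion with the same $W$ and $\tau(\cdot)$. Suppose that $t\le T_1$, that $|e|\le\delta_0$ on $[0,t]$, and that $\int_0^t|\dot q|\le1$. Then, for every $i$,
$$m_i|\dot q_i(t)-\dot q^0_i(t)|\le C\int_0^t|u|.\tag{9}$$

**Proof.** Put $d=q-q^0$ and $z=|Dd|+|D\dot d|$. Subtracting the two equations gives
$$\begin{aligned}M(q)\ddot d={}&u-(M(q)-M(q^0))\ddot q^0-(g(q)-g(q^0))\\&-\Gamma(q)[\dot d,\dot q]-\Gamma(q)[\dot q^0,\dot d]-(\Gamma(q)-\Gamma(q^0))[\dot q^0,\dot q^0].\end{aligned}$$
By Property 1, each occurrence of $d_s$ or $\dot d_s$ carries a coefficient of size at most $Cm_s$. Since $\dot q^0$ and $\ddot q^0$ are bounded, the right side is at most $|u|+C(1+|\dot q|)z$. Multiplying by the bounded matrix $DB$ and integrating gives
$$z(t)\le C\int_0^t\big(|u|+(1+|\dot q|)z\big).$$
Gronwall's inequality completes the proof. $\blacksquare$

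Only the path length enters the constant in (9). Brief, very fast motions of light joints therefore leave the heavy joints close to their unpowered motion.

### B. The Joint Under Test

**Lemma 5.** There are $C_0\ge1$ and $c>0$ with the following property. Suppose that the held gains are calibrated, that $h^2(P_k+|p_k|)\le c$, and that $|e|\le\delta_0$ and $h|\dot q|\le c$ on $[t_k,t_{k+1}]$. Define
$$a_k=\frac{\hat v_{k+1,j}-\hat v_{k,j}}h,\qquad\theta_k=C_0\big(1+|\hat v_k|^2+|p_k|\big).\tag{10}$$
Then
$$\tfrac12b_1P_k-\theta_k\le a_k\le2b_2P_k+\theta_k.\tag{11}$$
Consequently, $a_k\le2\theta_k$ implies $u_{k,j}/\theta_k\le6m_j/b_1$, and $a_k>2\theta_k$ implies that $\mu_j=u_{k,j}/a_k$ is calibrated.

**Proof.** Let $V$ be the maximum of $|\dot q|$ on the interval. By Lemma 1, $|\ddot q|\le C(1+P_k+|p_k|+V^2)$. Since $hV$ is small, integration gives $V\le2|\dot q(t_k)|+Ch(1+P_k+|p_k|)$. Hence
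$$V^2\le C(1+|\hat v_k|^2)+Cc\,(P_k+|p_k|).$$
By (5), $a_k$ is the average of $m_jB_{jj}P_k$ over the interval, plus a term $O(1+|p_k|+V^2)$. We have $b_1\le m_jB_{jj}\le b_2$. Choose $c$ so that the part of the error proportional to $P_k$ is at most $b_1P_k/2$, and then choose $C_0$. This proves (11), and both consequences follow by rearrangement. $\blacksquare$

### C. Held Joints

Define the scaled error of the held joints by
$$\zeta=(x,y),\qquad x_i=\frac{e_i-r_i}{h^2},\qquad y_i=\frac{\dot e_i-\dot r_i}h\qquad(i>j).$$
Let $Z_k$ and $V_k$ be the maxima of $|\zeta|$ and $|\dot q|$ on $[t_k,t_{k+1}]$, or on the initial part of that interval under consideration.

**Lemma 6.** There are $\alpha\in(0,1]$, $\rho\in(0,1)$, and $c>0$ with the following property. Consider a time interval starting at $t_{k'}$ on which $j$ and the calibrated gains are fixed. Suppose that $|\dot r_i|,|\ddot r_i|\le1$, $|e|\le\delta_0$, and $h|\dot q|\le c$ on it.

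(a) On this interval,
$$|\zeta(t_k)|\le C\rho^{k-k'}|\zeta(t_{k'})|+C\sum_{l=k'}^{k-1}\rho^{k-1-l}(1+V_l^2+P_l),\tag{12}$$
$$Z_k\le C\big(|\zeta(t_k)|+1+V_k^2+P_k\big).\tag{13}$$

(b) If in addition $P_l\le1$, $h^2|\zeta|\le c$, and $|\dot q_i|\le C$ for $i\le j$ throughout, then
$$Z_k\le C\rho^{k-k'}|\zeta(t_{k'})|+C.\tag{14}$$

**Proof.** Let $G(q)=(B_{il}(q)\mu_l)_{i,l>j}$. By Lemma 1, $G$ and its derivatives are bounded. It is similar to the symmetric matrix $(\mu_i^{1/2}B_{il}\mu_l^{1/2})_{i,l>j}$. By (4) and (8), its spectrum lies in a fixed interval $[\gamma_1,\gamma_2]\subset(0,\infty)$. Take $\alpha=\min(1,1/\gamma_2)$.

With time measured in samples,
$$x'=y,\qquad y'=G(q)p_k+O(1+V_k^2+P_k),\qquad p_k=-\alpha(x+y)(t_k)+O(\nu).$$
Integration over one sample gives (13) and
$$\zeta(t_{k+1})=\big(A(G(q(t_k)))+\Delta_k\big)\zeta(t_k)+O(1+V_k^2+P_k),$$
where $|\Delta_k|\le ChV_k$ and
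$$A(G)=\begin{bmatrix}I-\alpha G/2&I-\alpha G/2\\-\alpha G&I-\alpha G\end{bmatrix}.$$
Each eigenvalue $\gamma$ of $G$ contributes the roots of $z^2-(2-\tfrac32\alpha\gamma)z+1-\tfrac12\alpha\gamma$ to the spectrum of $A(G)$. These roots are complex conjugates of modulus $(1-\alpha\gamma/2)^{1/2}<1$.

The matrices with $|G|\le C$ and spectrum in $[\gamma_1,\gamma_2]$ form a compact set. Cauchy's formula on a common circle of radius less than 1 therefore gives an integer $s$ with $|A(G)^s|\le1/4$ on this set. Along the motion, $G$ changes by at most $Cc$ per sample. For small $c$, every product of $s$ consecutive perturbed matrices has norm at most $1/2$. This proves (12).

Under the hypotheses of (b), $V_l^2\le C+CcZ_l$. For small $c$, (13) then gives $Z_l\le C(1+|\zeta(t_l)|)$. The right side $s_k$ of (12) thus satisfies $s_{k+1}\le(\rho+Cc)s_k+C$. Decreasing $c$ and enlarging $\rho<1$ proves (14). $\blacksquare$

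## IV. Control Design and Safety Proof

### A. Control Law

The controller stores the index $j$ and a *level* $L$, initially $j=n$ and $L=1$. Up to a constant factor, $L$ is a certified lower bound on $m_j$. Since $m_{j-1}\ge m_j$, the certificate remains valid when the test moves to the parent joint.

Given a nondecreasing schedule $K_k$, the following steps are executed at sample $k$.

1. **Evaluate.** If a pulse $U$ was applied at sample $k-1$, compute $a_{k-1}$ from (10).
   - If $a_{k-1}\le2\theta_{k-1}$, that sample is a *miss*. Set $L\leftarrow U/\theta_{k-1}$.
   - Otherwise it is a *hit*. Set $\mu_j=U/a_{k-1}$ and $L\leftarrow\max(L,\mu_j)$, start the offset $r_j$, and set $j\leftarrow j-1$.
2. **Hold.** Apply (6) and (7) to the joints $i>j$, and compute $\theta_k$.
3. **Test.** If $j\ge1$ and $\theta_k\le K_k/2$, apply the pulse $U=K_kL$ to joint $j$. If $j\ge1$ and $\theta_k>K_k/2$, apply no pulse and call the sample *idle*. All other torques are zero.

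The search ends at the time $t_*$ at which $j$ becomes zero. Each held joint uses only its own measurements, and $\theta_k$ needs two maxima over the chain. The cost is therefore $O(n)$ per sample.

In both versions below, $\bar K$ is a constant determined by the data, and $\chi(s)=(1+s)\exp(-s)$.

### B. Fast Version

Use the schedule
$$K_k=\bar K\Big(1+\frac{k^2}{\log^2(k+2)}\Big).\tag{15}$$
When joint $j$ becomes held, set $r_j$ equal to its measured position error. Keep this offset constant until $t_*$, and afterwards use $r_j(t)=r_j(t_*)\chi(t-t_*)$.

The reason for (15) is that the unpowered arm may already have moved by order $h^2k^2$ after $k$ samples. A pulse that is too large by a factor slightly below $k^2$ adds little to this error. The accumulated amplification is then roughly $(k!)^2$, which reaches $R$ at $k\sim\ell(R)$.

**Theorem 1.** Let Assumptions 1–3 hold. There are constants $\bar K,T_0,C$ and a nondecreasing integer function $N(R)\ge2$, depending only on the data, such that $N(R)/\ell(R)\to1$ as $R\to\infty$ and the following holds. Let $W\in\mathcal W$ and $N=N(m_1)$, and suppose that $hN\le T_0$. Then, for every admissible human torque and measurement error, the fast controller finds calibrated gains for all joints by sample $N$, and
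$$\sup_{t\ge0}|e(t)|\le\varphi(hN)+C\frac{(hN)^2}{\log N},\tag{16}$$
$$\limsup_{t\to\infty}|e(t)|\le Ch^2,\qquad |u_i|\le CN^2m_i.\tag{17}$$

**Proof.** See Appendix A.

### C. Bounded-Torque Version

Use the constant schedule $K_k=\bar K$. When joint $j$ becomes held, initialize $(r_j,\dot r_j)$ at its measured position and velocity errors. Bring $\dot r_j$ to zero with $|\ddot r_j|=1$. From that moment $t'$ on, use $r_j(t)=r_j(t')\chi(t-t')$.

**Theorem 2.** Let Assumptions 1–3 hold. There are constants $\bar K,T_0',C$ such that, for every $W\in\mathcal W$ with $h\log(2m_1)\le T_0'$, the bounded-torque controller guarantees
$$|u_i|\le Cm_i,\qquad\sup_{t\ge0}|e(t)|\le Ch^2\log^2(2m_1),\qquad\limsup_{t\to\infty}|e(t)|\le Ch^2.$$

**Proof.** See Appendix B.

**Remark 2.** In both versions, each gain is assigned once and satisfies (8). Persistent human torque therefore causes no parameter drift, although no projection or leakage is used. In the second version, an actuator whose limit exceeds $Cm_i$ never saturates.

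## V. Results

We now show that no controller improves on these guarantees asymptotically, and we compare them with linear control. All lower bounds use exact measurements.

### A. The Minimax Error

**Theorem 3.** Let Assumptions 1–3 hold, with the data and the class $\mathcal W$ fixed. There is $T_2>0$ such that
$$\lim_{R\to\infty}\ \sup_{0<h\le T_2/\ell(R)}\ \left|\frac{E(h,R)}{\varphi(h\ell(R))}-1\right|=0.\tag{18}$$
The fast controller, which does not depend on $R$, attains this limit.

**Proof.** Take $T_2\le\min(T_0,T_1)/2$. The right side of (16) is nondecreasing in $N$. The upper bound follows from Theorem 1 and Lemma 2(b).

For the lower bound, fix any controller and $\varepsilon\in(0,1/2)$. Put $N=\lfloor(1-\varepsilon)\ell(R)\rfloor$ and $t=hN$. By Lemma 2(c), there are $W\in\mathcal W_\varepsilon$ and an admissible $\tau$ whose unpowered error reaches $\varphi(t)-2\varepsilon t^2$ on $[0,t]$.

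Let $q^0$ be the unpowered motion of $W$ under the weaker torque $(1-\varepsilon)\tau$. By Lemma 2(a), its error reaches
$$E'=\varphi(t)-C\varepsilon t^2 .$$
Feed the samples of $q^0$ to the controller and record its outputs $u_0,\dots,u_{N-1}$. Put $U_k=|D^{-1}u_k|$, where $D$ belongs to $W$.

Now consider the operators $\lambda W$ with $1\le\lambda\le R/m_1(W)$. Call $\lambda$ *protected* if $\operatorname{Err}(\lambda W)<E'$. Since (2) is linear in $W$, the human torque
$$\lambda(1-\varepsilon)\tau-u_k\tag{19}$$
makes $\lambda W$ follow $q^0$ during sample $k$. This torque is admissible whenever $U_k\le\varepsilon\sigma\lambda$. If that inequality holds for all $k<N$, then $\lambda W$ can reproduce $q^0$ on $[0,t]$, and $\lambda$ is not protected.

For a protected $\lambda$, there is therefore a first $k<N$ with $U_k>\varepsilon\sigma\lambda$. The operator $\lambda W$ can reproduce $q^0$ up to $t_k$, and it then receives $u_k$. Apply Lemma 3 with $\bar e=\max(\varphi(t),h^2)\le Ch^2N^2$, which is at most $\delta_1$ for small $T_2$. This gives $U_k\le CN^2\lambda$. Every protected $\lambda$ thus lies in
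$$\bigcup_{k<N,\ U_k>0}\Big[\frac{U_k}{CN^2},\ \frac{U_k}{\varepsilon\sigma}\Big].\tag{20}$$

In the measure $d\lambda/\lambda$, the set (20) has size at most
$$N\log\frac{CN^2}{\varepsilon\sigma}\le(1-\varepsilon+o(1))\log R.$$
The full range of $\lambda$ has size $(1-o(1))\log R$, because $\mathcal W_\varepsilon$ is finite. Both estimates are uniform in $h$ and in the controller. For large $R$, some $\lambda$ is therefore not protected. By Lemma 2(b),
$$E(h,R)\ge E'\ge(1-C\varepsilon-o(1))\,\varphi(h\ell(R)).$$
Letting $\varepsilon\to0$ proves (18). $\blacksquare$

**Corollary 1.** Fix $0<t<T_2$ and an error limit $\delta>0$, and let $R=h^{-2t/h}$. For all sufficiently small $h$, the following statements hold.

- If $\varphi(t)<\delta$, the fast controller keeps $|e|<\delta$ at all times for every operator in $\mathcal W$ with $m_1\le R$.
- If $\varphi(t)>\delta$, no controller does so.

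**Proof.** Here $\log\log R\sim\log(1/h)$, so $h\ell(R)\to t$. Apply Theorem 3 and the continuity of $\varphi$. $\blacksquare$

To leading order in $\log R$, the mechanism therefore enters the protected load range only through the time that the unpowered arm needs to reach the constraint.

### B. Bounded Torque

Let $E_\Lambda(h,R)$ be the minimax error over those controllers that satisfy $|u_i|\le\Lambda m_i$ in every run with $W\in\mathcal W$ and $m_1\le R$.

**Theorem 4.** Let Assumptions 1–3 hold. There are constants $\Lambda_0,T_3$ such that, for each $\Lambda\ge\Lambda_0$, all sufficiently large $R$, and $h\log R\le T_3$,
$$c\,\frac{h^2\log^2R}{\log^2\Lambda}\le E_\Lambda(h,R)\le Ch^2\log^2R.$$

**Proof.** The upper bound is Theorem 2.

For the lower bound, fix one $W\in\mathcal W$ and take $\Lambda_0\ge\max(3,2/\sigma)$. Put $N=\lfloor\log R/(4\log\Lambda)\rfloor$. Lemma 2(b), with $\sigma/2$ in place of $\sigma$, provides an unpowered motion that uses at most half of the admissible torque and reaches the error $c(hN)^2$ by time $hN$.

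Repeat the preceding argument with this motion, using the torque limit in place of Lemma 3. The intervals in (20) become $[U_k/\Lambda,\,2U_k/\sigma]$. Their total logarithmic length is at most $2N\log\Lambda\le\frac12\log R$. For large $R$, they do not cover $[1,R/m_1(W)]$. $\blacksquare$

### C. Comparison with Linear Control

Call a controller *linear* if each $u_k$ is an affine function of the measurements up to sample $k$, with arbitrary time-varying coefficients. This class contains PD and PID control with any precomputed feedforward. It also contains unprojected gradient adaptation when the regressor is evaluated along the reference.

**Theorem 5.** Let Assumptions 1–3 hold. There are $c,R_0,h_0>0$, depending on the data and on $\mathcal W$, such that for $R\ge R_0$ and $h\le h_0$ every linear controller satisfies
$$\sup_{W\in\mathcal W,\ m_1\le R}\operatorname{Err}(W)\ge c\min(h^2R,\,h).\tag{21}$$
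For $n=1$, the right side can be replaced by $c\min(h^2R,1)$.

**Proof.** Fix $W\in\mathcal W$ and put $R'=R/m_1(W)\ge4$. Let $\bar e$ be the larger of $h^2$ and the left side of (21). We show that $\bar e\le c_0h$, for a small constant $c_0$, implies $\bar e\ge ch^2R$. This proves (21), since both $c_0h$ and $ch^2R$ exceed $h^2$ for suitable $R_0,h_0$.

Let $M,\Gamma,g,D,m_1$ belong to $W$, and let $\iota$ be the first unit vector. For a real parameter $\beta$, define $x^\pm$ by zero initial conditions and
$$M(q_d)(\ddot q_d+\ddot x^\pm)+\Gamma(q_d)[\dot q_d,\dot q_d]+g(q_d)=\beta u\pm\tfrac12\sigma m_1\iota,\tag{22}$$
where the controller computes $u$ from the samples of $q_d+x^\pm$.

We claim that, for $\beta=1/\lambda\in[1/R',1]$, the curve $q_d+x^\pm$ is an admissible motion of $\lambda W$ under the nonlinear dynamics (2). Suppose that this holds up to $t_k$. Applying Lemma 3 to any admissible continuation gives
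$$|\dot x^\pm(t_k)|\le C\bar e/h,\qquad\beta|D^{-1}u_k|\le C\bar e/h^2 .$$
On the next interval, (22) then yields $|\ddot x^\pm|\le C\bar e/h^2$, $|\dot x^\pm|\le C\bar e/h$, and $|x^\pm|\le C\bar e$. By Property 1, the human torque needed to produce this curve in (2) is
$$\pm\tfrac12\lambda\sigma m_1\iota+\lambda D\,O\big(\bar e/h+\bar e^2/h^2\big).$$
It is admissible for small $c_0$, which proves the claim by induction. In particular, $|x^\pm|\le\bar e$ at all times.

Since the controller is linear, $f_k(\beta)=x_1^+(t_k)-x_1^-(t_k)$ is a polynomial of degree at most $k$. It satisfies $|f_k|\le2\bar e$ on $[1/R',1]$. At $\beta=0$ the input has no effect, and (4) gives $f_k(0)\ge\sigma b_1t_k^2/2$.

A polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded outside this interval by the modulus of the Chebyshev polynomial of degree $k$. For $k=\lfloor\sqrt{R'}\rfloor$, this gives
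$$\tfrac12\sigma b_1k^2h^2\le2\bar e\Big(\frac{\sqrt{R'}+1}{\sqrt{R'}-1}\Big)^k\le18\,\bar e .$$
Hence $\bar e\ge ch^2R$.

For $n=1$, $M$ is constant and $\Gamma=0$. The remainder in the human torque is then $\lambda D\,O(\bar e)$, and the argument needs only $\bar e\le c_0$. $\blacksquare$

Table I collects the results. For a single joint and a fixed narrow tube, linear control protects a load range of order at most $h^{-2}$. By Corollary 1, the optimal range is $h^{-\Theta(1/h)}$.

**Table I. Minimax error for large $R$ under Assumptions 1–3**

| Controllers | Minimax error | Range of validity |
|---|---|---|
| Linear | at least $c\,h^2R$ | $R\le1/h$ |
| Torque at most $\Lambda m_i$, fixed $\Lambda\ge\Lambda_0$ | of order $h^2\log^2R$ | $h\log R\le T_3$ |
| Unrestricted | $(1+o(1))\,\varphi(h\ell(R))$ | $h\ell(R)\le T_2$ |

## VI. Conclusion

For nondegenerate serial human-robot chains in a sufficiently narrow tube, an unknown operator is asymptotically equivalent to a dead time of $\log R/(2\log\log R)$ samples. The lower bound arises because the muscles can hide small torques, while large torques are unsafe. The matching controller searches from the tip to the base, and an impulse estimate that is uniform in the loads shows that heavy joints hardly notice the search on light ones. Limiting the torque to a large multiple of the load raises the dead time only to order $\log R$. Linear control needs order at least $\sqrt R$ when $R\le1/h$.

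The results are theoretical, and their scope is limited in several ways. The constants have not been optimized, and (18) is approached slowly. The fast controller uses brief large pulses, so the bounded-torque version is the more natural starting point for hardware. The lower bounds allow every bounded human torque and do not use any limit on muscle bandwidth. Computation delay, compliant attachments, branched mechanisms, and loads that change during operation are not covered.

## VII. Appendix

### A. Proof of Theorem 1

Let $N\ge2$ be any integer with $hN\le T_0\le T_1$, and put $K=K_N$. The function $N(R)$ is specified in Step 4. The constants are chosen in the following order: those of Lemmas 1–6, then a number $\eta$, then $\bar K$, and finally $T_0$. From (15),
$$K_k\ge c(k+1),\qquad h^2K\log K\le C\frac{(hN)^2}{\log N}\le CT_0^2.\tag{A.1}$$

Let $I$ be the largest closed initial part of $[0,\min(t_N,t_*)]$ on which
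$$|e|\le\delta_0,\qquad\int_0^t|\dot q|\le1,\qquad1+|\dot q(t)|^2\le\eta K_k\ \ \text{for }t\in[t_k,t_{k+1}].\tag{A.2}$$
With $C_d=\sup|\dot q_d|$, we take $\bar K=(2+4C_d^2)/\eta$. Then (A.2) holds strictly at $t=0$. On $I$ we have $h|\dot q|\le h\sqrt{\eta K}\le CT_0$, as Lemmas 5 and 6 require.

Write $L_k$ for the level after the evaluation at sample $k$. *Stage $j$* consists of the samples at which joint $j$ is under test, and $k_j$ is its first sample.

**Step 1: Certification.** Put $C_1=\max(1,6/b_1)$. We claim that during the search on $I$, all assigned gains are calibrated and
$$\mu_i\le L_k\le C_1m_j\qquad(i>j).\tag{A.3}$$
This holds initially. If it holds when a pulse is applied, then $P_k\le C_1K_k$ and $|p_k|\le K_k$. By (A.1), Lemma 5 applies for small $T_0$. Its two conclusions and $m_{j-1}\ge m_j$ preserve the claim.

The level never decreases. Each miss multiplies it by $K_k/\theta_k\ge2$. Summing over the pulses of one stage therefore gives
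$$\sum_l\frac{P_l}{K_l}=\sum_{\text{pulses}}\frac{L_l}{m_j}\le2C_1.\tag{A.4}$$

**Step 2: Bounds during the search.** We show that each stage has at most $C$ idle samples and that, on $I\cap[t_k,t_{k+1}]$,
$$Z_k\le CK_k,\qquad m_i|\dot q_i-\dot q_i^0|\le ChK_kL_k,\qquad|\dot e|\le ChK_k.\tag{A.5}$$
The proof is by induction over the $n$ stages, and the constant may increase at each stage.

At the start of stage $j$ we have $|\zeta(t_{k_j})|\le CK_{k_j}$. For $j=n$ no joint is held. For $j<n$, this follows from (A.5) in the preceding stage and from the choice of the new offset.

By (12) and (A.2), $|\zeta(t_k)|\le\xi_k+C\eta K_k$, where
$$\xi_k=C\rho^{k-k_j}|\zeta(t_{k_j})|+C\sum_{l=k_j}^{k-1}\rho^{k-1-l}P_l .$$
Since $|p_k|\le2(|\zeta(t_k)|+\nu)$ and $\eta K_k\ge1$, we obtain
$$\theta_k\le C_2(\eta K_k+\xi_k).$$
Here $C_2\ge1$ is independent of $\eta$, $\bar K$, and the stage. Fix $\eta=1/(4C_2)$. An idle sample then has $\xi_k/K_k>1/(4C_2)$.

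On the other hand, (A.4) and the monotonicity of $K_k$ give $\sum_k\xi_k/K_k\le C$ over the stage. Hence there are at most $C$ idle samples, and $|\zeta(t_k)|\le CK_k$. By (13), $Z_k\le CK_k$.

Together with (A.3), this gives $|u_l|\le CK_lL_l$ at all samples so far. The level at least doubles at all but $C$ of them, so $\sum_{l\le k}L_l\le CL_k$. The impulse applied up to $t_{k+1}$ is thus at most $ChK_kL_k$. Lemma 4 gives the second bound in (A.5).

For $i\le j$ we have $L_k\le C_1m_i$. Therefore $|\dot e_i|\le Ct_{k+1}+ChK_k\le ChK_k$. For $i>j$ we have $|\dot e_i|\le hZ_k$. This completes the induction.

**Step 3: The constraints.** By (A.5),
$$1+|\dot q|^2\le1+2C_d^2+C(h^2K)K_k<\eta K_k$$
for small $T_0$. Thus the third condition in (A.2) is strict.

For joint $i$, divide the samples into three consecutive periods, some of which may be empty.

- In the *early* period, the joint is not held and $KL_k\le m_i$. By (A.5), $|\dot q_i-\dot q_i^0|\le Ch$. Hence $|e_i|\le\varphi(hN)+Ch^2N$.
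- In the *transition* period, the joint is not held and $m_i/K<L_k\le C_1m_i$. The level doubles at all but $C$ samples, so this period has at most $C\log K$ samples. In each of them, $e_i$ changes by at most $Ch^2K$.
- In the *held* period, $|e_i-r_i|\le Ch^2K$. The offset differs by at most $\nu h^2$ from the error at the start of this period.

Consequently, on $I$,
$$|e|,\ |r_i|\le\varphi(hN)+Ch^2K\log K.\tag{A.6}$$
For small $T_0$, the right side is less than $\delta_0/2$.

It remains to bound $S=h\sum_kV_k\ge\int_I|\dot q|$. The reference and the early periods contribute at most $ChN$. The transition periods contribute at most $Ch^2K\log K$. Summing (12) and (13) over each stage and using (A.4), the held periods contribute at most
$$Ch^2\sum_kZ_k\le Ch^2\Big(K+N+\sum_kV_k^2\Big)\le Ch^2K+CT_0S .$$
Hence $S\le CT_0+CT_0S$, and $S<1$ for small $T_0$.

All three conditions in (A.2) are strict. By continuity, $I=[0,\min(t_N,t_*)]$.

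**Step 4: Duration of the search.** The samples of stage $j$ with $KL_k\le m_j$ form an initial part of that stage. On this part, $P_k\le1$ and $h^2Z_k\le Ch^2K$. Every joint $i\le j$ is in its early period there, so $|\dot q_i|\le C$. Lemma 6(b) gives
$$Z_k\le C\rho^{k-k_j}K+C .$$
Except at the first $C\log K$ samples of this part, we therefore have $\theta_k\le C_3$ for a constant $C_3$.

The rest of the stage belongs to the transition period of joint $j$. Idle samples and hits number at most $C$. Thus all but $C_4\log K$ samples of the search are misses that multiply the level by at least $\max(2,K_k/C_3)$.

If $t_*>t_N$, the monotonicity of $K_k$ gives
$$C_1m_1\ge L_N\ge Q(N):=\prod_{0\le k<N-C_4\log K_N}\max(2,K_k/C_3).$$
The constants $C_1,C_3,C_4$ do not depend on $N$, $h$, or $W$. By (15) and Stirling's formula,
$$\log Q(N)=(2+o(1))N\log N.$$
Define $N(R)$ as the least integer $N\ge2$ with $Q(N)>C_1R$. It is nondecreasing and satisfies $N(R)\sim\ell(R)$. For $N=N(m_1)$, the search ends by sample $N$.

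**Step 5: After the search.** At $t_*$, all joints are held and $|\zeta(t_*)|\le CK$. The offsets are continuously differentiable. They satisfy $|r_i|,|\dot r_i|,|\ddot r_i|\le|r_i(t_*)|<\delta_0/2$.

As long as $|e|\le\delta_0$ and $h^2|\zeta|$ is below a sufficiently small constant, $h|\dot q|\le Ch+h^2|\zeta|$ is small too. Lemma 6(b) then gives
$$Z_k\le C\rho^{k-t_*/h}K+C .$$
By (A.1) and (A.6), both conditions remain strict for small $T_0$. They therefore hold for all time.

Finally, $|e|\le|r|+h^2|\zeta|$ and $r(t)\to0$. With (A.1) and (A.6), this proves (16) and the first part of (17). The bounds (8), (A.3), and $Z_k\le CK$ give $|u_i|\le CKm_i\le CN^2m_i$. $\blacksquare$

### B. Proof of Theorem 2

Use the same $\eta$, $\bar K$, and conditions (A.2), now with $K_k=\bar K$. Let $N$ be an integer with $hN$ small. Step 1 of Appendix A is unchanged.

We proceed by induction over the stages, assuming that the existing offsets satisfy $|\dot r_i|,|\ddot r_i|\le1$. A new offset starts at the measured position and velocity errors. The new components of $\zeta$ therefore start with size at most $\nu$.

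The argument with $\xi_k$ in Step 2 gives at most $C$ idle samples and $Z_k\le C$. By (8) and (A.3), $|u_i|\le Cm_i$. Equations (5) and (A.2) then imply $|\ddot e|\le C$, so
$$|\dot e|\le ChN,\qquad|e|\le C(hN)^2 .$$
The next offset starts with velocity at most $ChN$ and has braking distance at most $C(hN)^2$. For small $hN$, it satisfies $|r_i|\le C(hN)^2$ and $|\dot r_i|,|\ddot r_i|\le1$ at all later times. This completes the induction. The same bounds make (A.2) strict.

Each miss at least doubles $L$, the level never exceeds $C_1m_1$, and at most $C$ samples are not misses. The search thus ends within
$$N=\lceil\log_2(C_1m_1)+C\rceil\le C\log(2m_1)$$
samples. Choose $T_0'$ so that $hN$ is sufficiently small. Step 5, with $K=\bar K$, extends the bounds to all time and gives $\limsup_{t\to\infty}|e(t)|\le Ch^2$. $\blacksquare$

## References

[1] M. Hejrati and J. Mattila, "Physical human-robot interaction control of an upper limb exoskeleton with a decentralized neuro-adaptive control scheme," *IEEE Trans. Control Syst. Technol.*, doi:10.1109/TCST.2023.3338112; arXiv:2209.14823.

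[2] W.-H. Zhu, *Virtual Decomposition Control: Toward Hyper Degrees of Freedom Robots*. Springer, 2010.

[3] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, no. 3, 1987.

[4] T. Lee, J. Kwon, and F. C. Park, "A natural adaptive control law for robot manipulators," in *Proc. IEEE/RSJ IROS*, 2018.

[5] P. M. Wensing, S. Kim, and J.-J. E. Slotine, "Linear matrix inequalities for physically consistent inertial parameter identification: A statistical perspective on the mass distribution," *IEEE Robot. Autom. Lett.*, vol. 3, no. 1, 2018.

[6] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, no. 4, 2009.

[7] M. Hejrati, A. H. Barjini, G. Alcan, and J. Mattila, "Adaptive modular geometric control of robotic manipulators," arXiv:2603.03965, 2026.

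[8] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[9] L. Lanza, D. Dennstädt, K. Worthmann, et al., "Sampled-data funnel control and its use for safe continual learning," *Syst. Control Lett.*, 2024.

[10] T. Berger, H. Gernandt, and P. Mitra, "Euler time-discretization of funnel-controlled dynamics," arXiv:2610.27185, 2026.

[11] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, no. 12, 2000.

[12] A. Rantzer, "Minimax adaptive control for a finite set of linear systems," arXiv:2011.10814, 2020.

[13] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," in *Proc. AISTATS*, 2021; arXiv:2103.11055.

[14] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. COLT*, 2021.

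[15] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[16] J. L. Bentley and A. C.-C. Yao, "An almost optimal algorithm for unbounded searching," *Inf. Process. Lett.*, vol. 5, no. 3, 1976.

[17] C. A. Desoer, "Slowly varying discrete system $x_{i+1}=A_ix_i$," *Electron. Lett.*, vol. 6, no. 11, 1970.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
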